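# Exact Limits of Bayesian Exploration with Particle Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based lifelong agents often plan by drawing $P$ models from a posterior and choosing the policy with the best average predicted return. We determine how much of the optimal return such a planner is guaranteed to earn, and how many episodes it needs. With exact inference and planning, the fraction earned in polynomial time is exactly $1/P$ for arbitrary priors on tabular MDPs, and exactly $1/\sqrt P$ for high-dimensional Gaussian priors. Every larger fraction takes exponential time in the worst case, and we find the exponent. These results are cases of one min–max formula, which holds for every Lipschitz rule for combining the $P$ predictions that respects unanimous ones. The prior enters the formula only through a set of vectors: a Hamming ball for arbitrary priors, an $\ell_1$ ball for independent reward priors, and a Euclidean ball for Gaussian priors. As consequences, a standard-deviation bonus guarantees efficient exploration exactly when its coefficient is at least $\sqrt{P-1}$, and learning the true task distribution can reduce an agent's return by a factor of $P$.

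## 1 Introduction

A lifelong reinforcement-learning (RL) agent meets related tasks one after another, and should explore each new task using what it learned from the earlier ones. The Bayesian way to do so is to maintain a distribution over tasks and use it as the prior for the next one. Fu, Yu, Littman and Konidaris [1] develop this approach and call the distribution a *world model*. Their scalable algorithm, VBLRL, draws $P$ sets of network weights, or *particles*, from the task-specific posterior. It then chooses the actions whose predicted return, averaged over the particles, is largest. The randomness of the particles is meant to drive exploration.

The analysis in [1] concerns a different planner, which takes the best of the sampled models. The averaging planner lies between two familiar ones. With $P=1$ it is posterior sampling, which explores efficiently. As $P\to\infty$ it becomes greedy and may never explore. The main experiments in [1] use up to 50 particles, so it is natural to ask: **given a correct world model, how much return does a $P$-particle planner earn, and how soon?**

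We answer this question with matching upper and lower bounds for three classes of world models. Let $\Pi$ be the set of policies and $d$ the number of parameters. For the averaging planner, the answer is as follows.

| World model | Fraction earned in polynomial time | Episodes needed for a larger fraction $\rho$ |
|---|---|---|
| Arbitrary, tabular | $1/P$ | $\lvert\Pi\rvert^{\lceil\rho P\rceil-1}$ |
| Independent rewards | $1/P$ | $\lvert\Pi\rvert^{\rho P-1}$ |
| Gaussian | $1/\sqrt P$ | $\exp\big(\tfrac d2(\rho^2P-1-\ln(\rho^2P))\big)$ |

The entries are worst cases over each class. They hold up to polynomial factors and arbitrarily small changes in the fraction and the exponent.

Our theorems also cover planners that replace the average by a minimum, a quantile, a disagreement bonus or another Lipschitz score. Some of the conclusions are unexpected. A planner that trusts only its most pessimistic particle has no polynomial-time guarantee under general priors. Under Gaussian priors it has the same guarantee as the averaging planner, at every time scale.

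## 2 Background

A task has a hidden parameter $\omega$ with prior $\nu$. In a correctly specified lifelong model, $\nu$ is the law of the new task given all earlier data. It equals the true task distribution once that distribution has been learned. A policy $\pi\in\Pi$ has expected return $V_\omega(\pi)$. We write $V^*_\omega=\max_\pi V_\omega(\pi)$ and fix a measurable maximizer $\pi^*_\omega$. The task lasts $T$ episodes. The posterior before episode $t$ is $\nu_t$, and $\Pr_t$ denotes probability given the history at that time.

A **score** is a function $\phi:\mathbb R^P\to\mathbb R$ that is $L$-Lipschitz in the sup norm and satisfies $\phi(v\mathbf 1)=v$ for all $v$. In episode $t$, the **particle planner** draws $\omega_1,\dots,\omega_P$ independently from $\nu_t$ and plays a policy $\pi_t$ attaining
$$\Phi_t=\max_{\pi\in\Pi}\ \phi\big(V_{\omega_1}(\pi),\dots,V_{\omega_P}(\pi)\big).$$
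Ties may be broken in any way. With the mean as score, this is the planner of VBLRL, idealized to have exact inference, exact optimization and one plan per episode.

We consider three classes of problems.

- **Tabular.** There are $S$ states arranged in $H$ layers, $A$ actions and a fixed initial state. Each action produces a binary reward and either moves to the next layer or ends the episode. The return is a known $[0,1]$-valued function of the trajectory, such as the total reward divided by $H$. Our constructions use the last reward. The set $\Pi$ consists of the $A^S$ deterministic Markov policies. The prior on rewards and transitions is arbitrary.
- **Factorized.** The parameter $\omega\in[0,1]^d$ has independent coordinates with arbitrary laws. Each of finitely many policies is a probability vector $x_\pi$ with entries at most $\xi$. An episode reveals an index $k\sim x_\pi$ and a Bernoulli reward whose mean is the $k$th coordinate of $\omega$. Thus $V_\omega(\pi)=\langle x_\pi,\omega\rangle$. This models tasks with known dynamics and unknown terminal rewards.
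- **Gaussian.** Here $\omega\sim N(0,I_d/d)$ and $V_\omega(\pi)=b_\pi+\langle x_\pi,\omega\rangle$. The known pairs $(b_\pi,x_\pi)$ form a compact set, with $b_\pi\in[0,1]$ and $\|x_\pi\|_2\le1$. An episode reveals $V_\omega(\pi_t)$ plus $N(0,1)$ noise.

Let $u^*=V^*_\omega$ in the first two classes. In the Gaussian class $V^*_\omega$ has variance at most $1/d$, and we let $u^*=\mathbb EV^*_\omega$.

## 3 Related work

Planning with one posterior sample goes back to Strens [2]. Its Bayesian regret is polynomial under every prior [3], and recent work establishes its minimax optimality [4]. BOSS [5] draws several models and uses them optimistically. Our Lemma 4.2 is the standard confidence-width estimate from this literature [3, 6].

Averaging over particles was popularized by PETS [7]. Curi et al. [8] classify it as greedy exploitation, and show experimentally that it stalls when actions carry a penalty. Pant et al. [9] study averages of posterior samples in Gaussian multi-armed bandits and give gap-dependent upper bounds. Simchowitz et al. [10] consider general decision rules based on several posterior samples, including the average, and bound their sensitivity to a wrong prior. These are the closest works we know. None of them identifies the return that such rules guarantee or the time needed to exceed it.

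Posterior sampling can fail under approximate inference [11], and for exponentially long under a mismatched linear model [12]. In our lower bounds both the prior and the inference are exact. Lemma 4.3 combines two established ideas: the known/unknown dichotomy of R-MAX [13], and the principle that optimism with probability $\alpha$ costs a factor $1/\alpha$ [14]. Combination locks are a standard device. The new ingredients are the min–max formula and the three constructions of particles that attain it.

## 4 Bayesian Exploration with Particle Planners

Two observations underlie the analysis. First, a high score cannot keep occurring unless it is real. Either it belongs to a poorly known policy, and the agent learns something, or it belongs to a well known policy, which scores just as well under almost every draw. The planner therefore eventually earns any score that it sees with non-negligible probability.

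Second, the scores that it sees have a simple form. Suppose a policy is worth $u$ in models where it is optimal, and $w$ in a typical model. If particle $p$ supports the policy to degree $a_p$, its prediction is $w+(u-w)a_p$. The class of priors determines which vectors $a$ occur within a given number of episodes.

**Definition 4.1.** For $\tau\ge1$, an integer in the tabular class, let
$$K_\tau=\begin{cases}\{a\in\{0,1\}^P:\ \sum_pa_p\le\tau\}&\text{(tabular)},\\ \{a\in[0,1]^P:\ \sum_pa_p\le\tau\}&\text{(factorized)},\\ \{a\in\mathbb R^P:\ \sum_pa_p^2\le\tau\}&\text{(Gaussian)}.\end{cases}$$
For $u\ge0$, the **attainable return** is
$$G_\tau(u)=\min_{0\le w\le u}\ \max_{a\in K_\tau}\ \phi\big(w\mathbf 1+(u-w)a\big).\tag{1}$$

Taking $w=u$ shows that $G_\tau(u)\le u$. If $w>u$, the choice $a=0$ has score $w>G_\tau(u)$. Hence
$$\text{for every }w\ge0,\text{ some }a\in K_\tau\text{ satisfies }\ \phi\big(w\mathbf 1+(u-w)a\big)\ge G_\tau(u).\tag{2}$$

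Section 4.1 shows that the planner earns $G_\tau$, and Section 4.2 shows that it need not earn more. Section 4.3 applies the result to forward transfer.

### 4.1 Sample Complexity Analysis

For a set $\mathcal C_t$ of parameters, define the width of a policy by
$$W_t(\pi)=\sup_{\omega',\omega''\in\mathcal C_t}|V_{\omega'}(\pi)-V_{\omega''}(\pi)|.$$

**Lemma 4.2.** *There are sets $\mathcal C_t$, determined by the history, such that*
$$\Pr(\omega\notin\mathcal C_t)\le\frac1{(P+1)T},\qquad \mathbb E\sum_{t=1}^T\mathbb 1\{\omega\in\mathcal C_t\}\,W_t(\pi_t)^2\le\Gamma.$$
*Here $\Gamma\ge1$ is $\tilde O(HS^2A)$, $\tilde O(d)$ and $\tilde O(d^2)$ in the three classes, where $\tilde O$ hides logarithms of the problem size, $P$ and $T$.*

The proof is in Appendix A. The next lemma makes the first observation precise.

**Lemma 4.3.** *Let $y_t\in[-\infty,\infty)$ be determined by the history and satisfy $\Pr_t(\Phi_t\ge y_t)\ge\alpha>0$. Then for every $\eta>0$,*
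$$\sum_{t=1}^T\Pr\big(V_\omega(\pi_t)<y_t-3\eta\big)\le\frac2\alpha\Big(1+\frac{L^2\Gamma}{\eta^2}\Big).$$

*Proof.* Call $\pi$ *known* if $W_t(\pi)\le\eta/L$. Call episode $t$ *routine* if $\pi_t$ is known and $\omega,\omega_1,\dots,\omega_P$ all lie in $\mathcal C_t$. Given the history, each particle has the same law as $\omega$. By Lemma 4.2 and Markov's inequality, the expected number of non-routine episodes is at most $M=1+L^2\Gamma/\eta^2$.

Let $\ell_t$ be the supremum of $V_{\omega'}(\pi)$ over known $\pi$ and $\omega'\in\mathcal C_t$, with $\sup\emptyset=-\infty$. In a routine episode, the score of each known $\pi$ is within $\eta$ of $V_{\omega'}(\pi)$ for every $\omega'\in\mathcal C_t$. Therefore
$$\ell_t-\eta\ \le\ \Phi_t\ \le\ V_\omega(\pi_t)+\eta\ \le\ \ell_t+\eta.\tag{3}$$

If $y_t>\ell_t+\eta$, then by (3) the episode is non-routine with conditional probability at least $\alpha$. The expected number of such $t$ is thus at most $M/\alpha$. If $y_t\le\ell_t+\eta$ and the episode is routine, (3) gives $V_\omega(\pi_t)\ge y_t-3\eta$. The sum in the statement is therefore at most $M/\alpha+M$. ∎

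It remains to bound the probability of seeing the score $G_\tau$. Let $J(\tau)=\frac12(\tau-1-\ln\tau)$, and define the time scale
$$B=\begin{cases}|\Pi|^{\tau-1}&\text{(tabular)},\\ |\Pi|^{(1+\eta)(\tau-1)}&\text{(factorized)},\\ \exp\big(dJ(\tau)+2(\tau-1)\sqrt d\big)&\text{(Gaussian)}.\end{cases}$$
In all three classes, $B=1$ when $\tau=1$.

**Proposition 4.4.** *For $\eta\in(0,1)$ there is a constant $C=C(P,L,\tau,\eta)$ with the following property. Consider any tabular problem, any factorized problem with $\xi\le1/C$, or any Gaussian problem with $d\ge C$. For each $t$ there is a $y_t$, determined by the history, such that*
$$\Pr\big(y_t<G_\tau(u^*)-\eta\big)\le\eta\qquad\text{and}\qquad{\Pr}_t(\Phi_t\ge y_t)\ge\frac1{CB}.$$

This is the main step, and its proof is in Appendix B. The three classes allow particles to share support for a policy in different ways. Under an arbitrary prior, we wait for several particles to have the same optimal policy. Under a factorized prior, the coordinates of one posterior sample can be dealt out among the particles without changing their joint law. Under a Gaussian prior, one sample can be rotated into the particles, again without changing their law. Support beyond that of a single sample requires a change of measure, whose cost is $B$.

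**Theorem 4.5.** *Under the conditions of Proposition 4.4, with a larger constant $C(P,L,\tau,\eta)$, for every $T$,*
$$\frac1T\sum_{t=1}^T\Pr\big(V_\omega(\pi_t)<G_\tau(u^*)-4\eta\big)\ \le\ \eta+\frac{C\,\Gamma B}{T}.$$

*Proof.* The event on the left requires either $y_t<G_\tau(u^*)-\eta$ or $V_\omega(\pi_t)<y_t-3\eta$. Apply Proposition 4.4 and Lemma 4.3. ∎

The constant may be exponential in $P$. For the mean score with $\tau=1$ in the tabular class, it is independent of $P$; see Appendix B.1.

### 4.2 Matching Lower Bounds

**Theorem 4.6.** *Fix a class, a score and $\tau$. Let $u\in(0,1]$ and $G_\tau(u)<s<u$. There are $c>0$ and a sequence of problems in the class, with $\mathbb E|V^*_\omega-u|\to0$, on which*
$$\Pr\big(V_\omega(\pi_t)=s\text{ for all }t\le T\big)\to1$$
*for the following values of $T$:*

- *Tabular: any $T=o(|\Pi|^{\tau})$, where $A\ge2$ is fixed and $S\to\infty$.*
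- *Factorized: $T\le|\Pi|^{\tau-1+c}$, where $d=m^2+m$, $\xi=1/m$, $|\Pi|=m^m+1$ and $m\to\infty$.*
- *Gaussian: $T\le\exp\big(d(J(\tau)+c)\big)$, where $d\to\infty$.*

*Proof.* Let $w$ attain the minimum in (1). Each problem will have a *safe* option of known value $s$ that reveals nothing. Every other policy will have a vector of predictions of the form $w\mathbf 1+(u-w)a$. If $a\in K_\tau$, its score is below $s$. In the last two classes, by continuity, this remains true for $a\in K_{\tau'}$ with some $\tau'>\tau$.

While the planner plays safe, its posterior equals the prior. By a union bound over episodes, it suffices to bound the probability, under the prior, that some policy has its vector $a$ outside the relevant set.

*Tabular.* Use a chain of $S$ states. At the first state, one action ends the episode with mean reward $s$. The remaining choices form $D=(A-1)A^{S-1}\ge|\Pi|/2$ action sequences, and a uniformly random one of them is correct. The first wrong action ends the episode with mean reward $w$. Completing the sequence gives mean reward $u$, so $V^*_\omega=u$.

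Every vector $a$ is binary. It lies outside $K_\tau$ only if $\tau+1$ particles have the same correct sequence, which has probability at most $2^PD^{-\tau}$.

*Factorized.* Use $m$ equally likely contexts with $m$ actions each. A policy chooses one action per context. Independently, each context–action pair is *good*, with mean $u$, with probability $q=(\ln m)/m$. Otherwise its mean is $w$. The safe policy is uniform on $m$ further coordinates of known mean $s$. A context lacks a good action with probability at most $1/m$, so $\mathbb E|V^*_\omega-u|\to0$.

For a given policy, $a_p$ is the fraction of its pairs that are good in particle $p$. Thus $m\sum_pa_p$ is Binomial$(Pm,q)$. The probability that some policy has $\sum_pa_p>\tau'$ is at most
$$m^m\,2^{Pm}q^{\tau'm}=|\Pi|^{1-\tau'+o(1)}.$$
Any positive $c<\tau'-\tau$ works.

*Gaussian.* Take the safe policy $(b,x)=(s,0)$, together with all policies having $b=w$ and $\|x\|_2=u-w$. Then $V^*_\omega=\max\{s,\,w+(u-w)\|\omega\|_2\}$, which tends to $u$ in mean.

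The vector of a non-safe policy is $a=(\langle x,\omega_p\rangle/\|x\|_2)_p$, so
$$\|a\|_2\le\sup_{e\in\mathbb R^P,\ \|e\|_2=1}\Big\|\sum_pe_p\omega_p\Big\|_2.$$
Fix $\tau''\in(\tau,\tau')$, and $\epsilon>0$ with $\tau''\le(1-\epsilon)^2\tau'$. The supremum is at most $(1-\epsilon)^{-1}$ times the maximum over an $\epsilon$-net of the unit sphere. The size of this net does not depend on $d$.

For each fixed $e$, the sum $\sum_pe_p\omega_p$ is $N(0,I_d/d)$. By Chernoff's bound, its squared norm exceeds $\tau''$ with probability at most $e^{-dJ(\tau'')}$. Any positive $c<J(\tau'')-J(\tau)$ works. ∎

Taking $\tau=1$ in both theorems shows that $G_1$ is exactly the return guaranteed in polynomial time.

### 4.3 Forward Transfer

The intuition developed in [1] is that a more accurate world model makes new tasks easier. For the averaging planner the opposite can happen, even with exact hierarchical inference.

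**Proposition 4.7.** *Use the mean score, and fix $P\ge2$ and $\eta\in(0,1/2)$. There are hierarchical priors on tabular tasks with $O(m)$ states and $V^*_\omega=1$, and a tie-breaking rule, with the following property. As $m,T\to\infty$ with $T=o(3^m)$:*

1. *The expected return per episode on the first task tends to $1$.*
2. *After the first task, the world model equals the true task distribution with probability tending to $1$.*
3. *On every later task, the expected return per episode is at most $1/P+2\eta+o(1)$.*

*Proof.* The initial state has three actions. *Exit* pays mean reward $s=1/P+\eta$. *Enter* leads to a lock of length $m$ over three symbols, which pays $1$ for the correct sequence and $0$ otherwise. *Inspect* leads through a chain of states that spells out the correct sequence and then pays $Z$. The sequences of different tasks are independent and uniform. The bit $Z$ is independent of them, is common to all tasks, and has $\Pr(Z=1)=\eta$. Ties favor inspecting.

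Until the first inspection, the posterior of $Z$ is unchanged. In each such episode, all particles have $Z=1$ with probability $\eta^P$, and the planner then inspects. The first inspection therefore occurs within $\eta^{-P}$ episodes on average. It reveals the current task, so all later episodes of that task earn $1$. It also reveals $Z$, and hence the task distribution. This proves the first two claims.

With probability $1-\eta-o(1)$, the agent starts every later task knowing that $Z=0$. Inspecting then scores $0$. Entering scores at most $1/P$ unless two particles share a sequence. So the planner exits in all $T$ episodes, except with probability at most $TP^23^{-m}$. ∎

An agent that discarded its world model after each task would earn nearly $1$ on all of these tasks. By Theorem 4.5, a factor of $P$ is the largest possible loss once $T$ is large compared with $\Gamma$.

## 5 Examples

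### 5.1 Common Scores

Suppose $\phi(w\mathbf 1+ra)=w+r\phi(a)$ for $r\ge0$. Then (1) becomes
$$G_\tau(u)=u\cdot\min\Big\{1,\ \max_{a\in K_\tau}\phi(a)\Big\}.$$
For the mean and $\tau\le P$, the maximum is $\tau/P$ in the first two classes and $\sqrt{\tau/P}$ in the third. This gives the table in the introduction. In the tabular class $\tau$ is an integer, so the guarantee rises in $P$ equal steps, each taking about $|\Pi|$ times as long as the one before.

Setting $\tau=1$ gives the following polynomial-time fractions for $P\ge2$, each capped at $1$. The standard deviation is normalized by $P$, and $\kappa\ge0$.

| Score | Tabular | Factorized | Gaussian |
|---|---|---|---|
| Maximum | $1$ | $1$ | $1$ |
| Mean | $1/P$ | $1/P$ | $1/\sqrt P$ |
| $k$th largest, $k\ge2$ | $0$ | $1/k$ | $1/\sqrt k$ |
| Minimum | $0$ | $1/P$ | $1/\sqrt P$ |
| Mean $+\ \kappa\cdot$ standard deviation | $\frac{1+\kappa\sqrt{P-1}}P$ | $\frac{1+\kappa\sqrt{P-1}}P$ | $\sqrt{\frac{1+\kappa^2}P}$ |

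In the last row, convexity places the first two maxima at a coordinate vector. The third follows from the Cauchy–Schwarz inequality, since the squared mean and the variance of $a$ sum to $\|a\|_2^2/P$. All three entries reach $1$ exactly at $\kappa=\sqrt{P-1}$. A fixed bonus coefficient therefore stops guaranteeing efficient exploration once $P>1+\kappa^2$.

### 5.2 Flat Beta Priors

The tabular algorithm of [1] uses Dirichlet priors. Our tabular lower bound used a strongly correlated prior, but the same exponent arises from independent flat priors on transitions.

**Proposition 5.1.** *Let $\phi$ be coordinatewise nondecreasing, and let $G_\tau(1)<s<1$ in the tabular class. There are tabular problems whose unknown parameters are independent $\mathrm{Beta}(1,1)$ transition probabilities, and for which $\mathbb EV^*_\omega\to1$, with the following property. For every $c>0$, with probability tending to $1$, the planner plays a policy of value $s$ in each of the first $|\Pi|^{\tau-c}$ episodes.*

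*Proof.* From the initial state, the agent either exits with mean reward $s$ or enters a chain of $m$ states. There are $A=\lceil m\ln m\rceil$ actions. In the chain, each action advances with its own uniformly distributed probability, and otherwise ends the episode with reward $0$. Completing the chain pays $1$. Then $\mathbb EV^*_\omega\ge(A/(A+1))^m\to1$ and $\ln|\Pi|\sim m\ln m$.

By monotonicity, $w=0$ attains the minimum in (1). Choose $\epsilon\in(0,1)$ with $G_\tau(1)+L\epsilon<s$. A policy that enters the chain scores below $s$ unless at least $\tau+1$ particles value it above $\epsilon$.

The value of such a policy is a product of $m$ independent uniform variables. It exceeds $\epsilon$ with probability at most $(\ln(1/\epsilon))^m/m!=|\Pi|^{-1+o(1)}$. A union bound over policies and subsets of particles shows that, under the prior, the planner enters the chain with probability at most $|\Pi|^{-\tau+o(1)}$. Exiting reveals nothing, so a union bound over episodes finishes the proof. ∎

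## 6 Conclusion and Discussion

We have shown that one min–max formula gives the worst-case return of a particle planner at every exponential time scale, for three classes of world models. Averaging $P$ particles does explore, but in polynomial time it secures only a $1/P$ or $1/\sqrt P$ share of the optimum. Since the exponents are exact, they also show how the score must change to recover the rest.

These are worst-case results, and each lower bound uses an uninformative option of moderate value. The planner may do much better on tasks without one. The factorized and Gaussian upper bounds require small $\xi$ and large $d$, respectively.

Our upper bounds also assume one plan per episode, whereas VBLRL replans at every step. The tabular lower bounds are decided by the first action, so they persist under replanning. We do not claim the upper bounds in that setting. Finally, it would be interesting to identify $K_\tau$ for general log-concave priors.

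## A Proof for Lemma 4.2

**Tabular class.** For a state–action pair $z$, let $n_t(z)$ count its visits before episode $t$. Put $\beta=2\ln(4^SSA(P+1)T^2)$. Let $\mathcal C_t$ consist of the models whose outcome law at each visited $z$ is within total variation distance $\frac12\sqrt{\beta/n_t(z)}$ of the empirical law.

Each pair has at most $2S$ outcomes and is visited at most once per episode. Apply Hoeffding's inequality, with a union bound over subsets of outcomes, pairs and sample sizes. This gives
$$\Pr(\omega\notin\mathcal C_t)\le4^SSAT\,e^{-\beta/2}=\frac1{(P+1)T}.$$

Two models in $\mathcal C_t$ differ at $z$ by at most $r_t(z)=\min\{1,\sqrt{\beta/n_t(z)}\}$, where $r_t(z)=1$ for an unvisited pair. Suppose $\omega\in\mathcal C_t$. Coupling trajectories step by step gives $W_t(\pi)\le2\,\mathbb E^\pi_\omega\sum_hr_t(z_h)$, where $z_h$ is the pair visited at step $h$. By Cauchy–Schwarz,
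$$W_t(\pi)^2\le4H\,\mathbb E^\pi_\omega\sum_hr_t(z_h)^2.$$
Over the visits to any one pair, $r_t(z)^2$ sums to at most $1+\beta(1+\ln T)$. We may therefore take $\Gamma=4HSA\big(1+\beta(1+\ln T)\big)$.

**Factorized class.** Use the same argument, with the $d$ coordinates in place of the pairs, two outcomes each, and $H=1$.

**Gaussian class.** The posterior is $N(\mu_t,\Sigma_t)$, where $\Sigma_1=I_d/d$ and $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+x_{\pi_t}x_{\pi_t}^\top$. Let
$$\mathcal C_t=\{\omega':(\omega'-\mu_t)^\top\Sigma_t^{-1}(\omega'-\mu_t)\le\beta\},\qquad\beta=2d+3\ln((P+1)T).$$
The first claim follows from the standard bound $\Pr(\chi^2_d\ge d+2\sqrt{dy}+2y)\le e^{-y}$ [15].

Write $\sigma_t^2=x_{\pi_t}^\top\Sigma_tx_{\pi_t}\le1$, so that $W_t(\pi_t)^2=4\beta\sigma_t^2$. By the matrix determinant lemma,
$$\sum_t\sigma_t^2\le2\sum_t\ln(1+\sigma_t^2)=2\ln\det(\Sigma_1\Sigma_{T+1}^{-1})\le2d\ln(1+T).$$
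We may take $\Gamma=8\beta d\ln(1+T)$. ∎

## B Proof for Proposition 4.4

Fix $t$ and the history, and write $G=G_\tau$. All constants depend only on $P,L,\tau,\eta$.

The first two classes share a setup. Choose a quantile $g$ such that
$$\nu_t\big(G(V^*_\omega)>g\big)\le\eta\le\nu_t\big(G(V^*_\omega)\ge g\big).$$
Put $F=\{\omega:G(V^*_\omega)\ge g\}$ and $y_t=g-\eta$. The first assertion of the proposition then holds. For the second, cut $[0,1]$ into $n=\lceil1/\delta\rceil$ cells of length at most $\delta=\eta/(2L)$.

### B.1 Tabular priors

Choose a cell $I$ such that $E=F\cap\{V^*_\omega\in I\}$ has posterior mass at least $\eta/n$. Let $u$ be the optimal value of some model in $E$, so that $G(u)\ge g$.

For each $\pi$, choose a cell $I_\pi$ with $\nu_t(V_\omega(\pi)\in I_\pi)\ge1/n$, and a point $w_\pi\in I_\pi$. Let $a^\pi\in K_\tau$ satisfy (2) for $u$ and $w_\pi$. Write $E_\pi=E\cap\{\pi^*_\omega=\pi\}$. The sets $E_\pi$ partition $E$, and $|K_\tau|\le2^P$. Hence some $a\in K_\tau$ satisfies
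$$\sum_{\pi:\,a^\pi=a}\nu_t(E_\pi)\ge\frac{\eta}{n2^P}.$$

For each $\pi$ in this sum, let $\mathcal E_\pi$ be the following event: every particle with $a_p=1$ lies in $E_\pi$, and every other particle has $V_{\omega_p}(\pi)\in I_\pi$. On $\mathcal E_\pi$, the predictions for $\pi$ are within $\delta$ of $w_\pi\mathbf 1+(u-w_\pi)a$. Therefore $\Phi_t\ge g-\eta$.

Let $i=\sum_pa_p\le\tau$. If $i=0$, any one of these events has probability at least $n^{-P}$. If $i\ge1$, the events are disjoint, and convexity gives
$${\Pr}_t(\Phi_t\ge y_t)\ \ge\ n^{-P}\sum_{\pi:\,a^\pi=a}\nu_t(E_\pi)^i\ \ge\ n^{-P}\Big(\frac\eta{n2^P}\Big)^i|\Pi|^{1-i}.$$
In both cases the probability is at least $|\Pi|^{1-\tau}/C$. ∎

For the mean score and $\tau=1$, the event $\omega_1\in F$ already gives $\Phi_t\ge V^*_{\omega_1}/P\ge g$. In that case one may take $C=1/\eta$.

### B.2 Factorized priors

We use a form of the Han–Shearer inequality. Let $\lambda$ be a product measure and $\mu$ any probability measure on the same space. If a random set $R$ contains each coordinate with probability $r$, then the marginals on $R$ satisfy
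$$\mathbb E_R\,\mathrm{KL}(\mu_R\|\lambda_R)\le r\,\mathrm{KL}(\mu\|\lambda).\tag{4}$$
To see this, expand $\mathrm{KL}(\mu_R\|\lambda_R)$ by the chain rule. By convexity, the term for $k\in R$ can only grow if we condition on all earlier coordinates. It then becomes the $k$th term in the expansion of $\mathrm{KL}(\mu\|\lambda)$. Averaging over $R$ gives (4).

The likelihood factorizes, so $\nu_t$ is a product measure. Let $\bar V(\pi)$ be the posterior mean of $V_\omega(\pi)$. Choose cells $I,I'$ such that
$$E=F\cap\{V^*_\omega\in I,\ \bar V(\pi^*_\omega)\in I'\}$$
has posterior mass $\epsilon\ge\eta/n^2$. Take any $\omega'\in E$, and put $u=V^*_{\omega'}$ and $w=\bar V(\pi^*_{\omega'})$. Choose $a\in K_\tau$ by (2).

**A modified law for the particles.** Draw $\theta^0\sim\nu_t(\cdot\mid E)$ and set $\pi'=\pi^*_{\theta^0}$. Given $\theta^0$, draw $\theta^1,\dots,\theta^P$ independently from $\mu^{\pi'}=\nu_t(\cdot\mid E,\ \pi^*_\omega=\pi')$. Also draw independent samples $\zeta^1,\dots,\zeta^P$ from $\nu_t$.

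Particle $p$ copies its $k$th coordinate from one of three sources:

- from $\theta^0$, with probability $a_p/\tau$;
- from $\theta^p$, with probability $a_p(1-1/\tau)$;
- from $\zeta^p$, with probability $1-a_p$.

The choices of source are independent across coordinates and independent of the samples. Since $\sum_pa_p/\tau\le1$, we can arrange that at most one particle copies each coordinate of $\theta^0$. Let $Q$ be the resulting joint law of the particles.

**The score under $Q$.** Condition on $\theta^0,\dots,\theta^P$. Then $V_{\omega_p}(\pi')$ is a sum of independent terms, with variance at most $\|x_{\pi'}\|_2^2\le\xi$. Its mean is
$$\frac{a_p}\tau V^*_{\theta^0}+a_p\Big(1-\frac1\tau\Big)V^*_{\theta^p}+(1-a_p)\bar V(\pi'),$$
which is within $\delta$ of $w+(u-w)a_p$.

By Chebyshev's inequality, all $P$ predictions are within $2\delta$ of these targets with probability at least $1-P\xi/\delta^2$. The score of $\pi'$ is then at least $g-\eta$. For $\xi$ small enough, the event $\mathcal E=\{\Phi_t\ge y_t\}$ therefore has $Q(\mathcal E)\ge1/(1+\eta)$.

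**The cost of $Q$.** Suppose instead that $\theta^0,\dots,\theta^P$ were independent draws from $\nu_t$. The same copying rule would then produce the true law $\nu_t^{\otimes P}$, because $\nu_t$ is a product and no entry is copied twice.

Let $R_p$ be the set of coordinates copied from $\theta^p$. The rule reads $\theta^p$ only on $R_p$. By data processing, the chain rule and (4),
$$\begin{aligned}\mathrm{KL}(Q\|\nu_t^{\otimes P})&\le\ln\frac1\epsilon+\sum_p\mathbb E\,\mathrm{KL}\big(\mu^{\pi'}_{R_p}\,\big\|\,(\nu_t)_{R_p}\big)\\&\le\ln\frac1\epsilon+(\tau-1)\,\mathbb E\,\mathrm{KL}(\mu^{\pi'}\|\nu_t)\\&\le\ln\frac1\epsilon+(\tau-1)\ln\frac{|\Pi|}\epsilon.\end{aligned}$$
The last step holds because $\mathbb E\,\mathrm{KL}(\mu^{\pi'}\|\nu_t)$ equals $\ln(1/\epsilon)$ plus the entropy of $\pi'$.

Data processing applied to the indicator of $\mathcal E$ gives
$$Q(\mathcal E)\ln\frac1{\Pr_t(\mathcal E)}\le\mathrm{KL}(Q\|\nu_t^{\otimes P})+\ln2.$$
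Hence $\Pr_t(\mathcal E)\ge\big(\epsilon^\tau|\Pi|^{1-\tau}/2\big)^{1+\eta}\ge1/(CB)$. ∎

### B.3 Gaussian priors

Let $h(\theta)=\max_\pi(b_\pi+\langle x_\pi,\theta\rangle)$, which is convex and $1$-Lipschitz. Put $u=u^*=\mathbb Eh(\omega)\in[0,2]$ and $\delta=\eta/(14L\sqrt\tau)$. We use the Gaussian Poincaré inequality [15]: a $1$-Lipschitz function of a Gaussian vector with covariance at most $I_d/d$ has variance at most $1/d$.

Call the history *good* if $\nu_t(|h-u|>\delta)\le1/4$. By the Chebyshev and Markov inequalities, it fails to be good with probability at most $4/(d\delta^2)$. This is at most $\eta$ for large $d$. Set $y_t=G(u)-\eta$ on good histories and $y_t=-\infty$ otherwise. It remains to treat a good history.

**Choosing the vector $a$.** Draw $Z\sim N(0,I_d)$, and define
$$\theta=\mu_t+\Sigma_t^{1/2}Z,\qquad\pi'=\pi^*_\theta,\qquad u'=h(\theta),\qquad w'=b_{\pi'}+\langle x_{\pi'},\mu_t\rangle.$$
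Since $\Sigma_t\preceq I_d/d$, Jensen's inequality gives $\mathbb Eh(\Sigma_t^{1/2}Z)\le u$. The three conditions
$$|u'-u|\le\delta,\qquad h(\Sigma_t^{1/2}Z)\le u+\delta,\qquad\|Z\|_2^2\le d+4\sqrt d\tag{5}$$
fail with probability at most $1/4$, $1/(d\delta^2)$ and $1/8$, respectively. For large $d$, they hold together with probability at least $1/2$.

Under (5), because $b_{\pi'}\ge0$,
$$u'-w'=\langle x_{\pi'},\Sigma_t^{1/2}Z\rangle\le h(\Sigma_t^{1/2}Z)\le u+\delta.$$
It follows that $w'\ge-2\delta$.

Fix a finite sup-norm $\delta$-net $\mathcal N\subset K_\tau$ that contains $0$. We claim that, under (5), some $a\in\mathcal N$ satisfies
$$\phi\big(w'\mathbf 1+(u'-w')a\big)\ge G(u)-\eta/2.\tag{6}$$
If $w'>u$, take $a=0$. Otherwise, apply (2) with $w=\max\{w',0\}$ and round the resulting vector to $\mathcal N$. Rounding, and replacing $(u,w)$ by $(u',w')$, moves the argument of $\phi$ by at most $4\delta+3\delta\sqrt\tau\le\eta/(2L)$. This proves the claim.

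By the pigeonhole principle, there is one fixed $a\in\mathcal N$ for which (5) and (6) hold with probability at least $1/(2|\mathcal N|)$.

**A modified law for the particles.** Put $r=\|a\|_2^2\le\tau$. Independently of $Z$, draw centered jointly Gaussian vectors $Y_1,\dots,Y_P\in\mathbb R^d$ with covariance
$$\Big(I_P-\frac{aa^\top}{\max\{1,r\}}\Big)\otimes I_d.$$
Set $Z_p=a_pZ+Y_p$ and $\omega_p=\mu_t+\Sigma_t^{1/2}Z_p$, and let $Q$ be the law of these particles. Then
$$V_{\omega_p}(\pi')=w'+(u'-w')a_p+\langle x_{\pi'},\Sigma_t^{1/2}Y_p\rangle.$$

Given $Z$, the last term is centered with variance at most $1/d$. For large $d$, all $P$ of these terms are at most $\eta/(2L)$ in absolute value with probability at least $1/2$. Combining this with (5) and (6), the construction gives
$$\Phi_t\ge y_t\quad\text{and}\quad\|Z\|_2^2\le d+4\sqrt d\tag{7}$$
with probability at least $1/(4|\mathcal N|)$.

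**The cost of $Q$.** If $r\le1$, the $Z_p$ are independent standard Gaussians. Then $Q=\nu_t^{\otimes P}$, and the proof is complete.

If $r>1$, then $\sum_pa_pY_p=0$. The component of $(Z_p)_p$ in the direction $a/\sqrt r$ therefore equals $\sqrt rZ$. The orthogonal components are standard Gaussians independent of it. In particular, $Z$ is a function of the particles, and
$$\frac{dQ}{d\nu_t^{\otimes P}}=r^{-d/2}\exp\Big(\frac{r-1}2\|Z\|_2^2\Big).$$
On the event (7), this ratio is at most $\exp\big(dJ(r)+2(r-1)\sqrt d\big)\le B$. Hence $\Pr_t(\Phi_t\ge y_t)\ge1/(4|\mathcal N|B)$. ∎
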